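# Decoupling Left-Invertible Periodic Systems: The Rate Region

Claude

*Autonomous unpublished manuscript*

***Abstract*—A decoupled channel of a periodic system may accept a new command at only a fraction of the sampling instants. This paper asks which fractions, or rates, static periodic state feedback of unrestricted period can attain while keeping the loop stable and exactly noninteracting. For stable left-invertible discrete-time periodic systems, the attainable rates are characterized by schedules of finite trajectories. Each choice of cancelled stable zero dynamics contributes a rational polytope. For square time-invariant systems, the rate region is a matroid polytope in the minimum-phase case. It is a finite union of scaled polymatroids when the decoupling matrix is nonsingular and the zeros are nonresonant. In particular, for almost every stable, strictly proper, square time-invariant system with $p$ outputs and $d$ unstable zeros, the largest total rate is $(p+d)/(d+1)$. For square periodic systems without stable zeros, deciding whether a given total rate can be reached is PSPACE-complete.**

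## I. Introduction

A system is decoupled when each command acts on its own output and on no other. For a square time-invariant system, two obstacles can prevent stable decoupling by constant state feedback: a singular decoupling matrix [1], and unstable zeros that are shared among the outputs [2], [3]. The established remedies need additional resources, either compensator states [4] or spare inputs [5].

For discrete-time periodic systems, block decoupling was treated in [6]. Row-by-row decoupling was recently treated by Kučera [7], who requires a stable closed loop whose periodic transfer operator is diagonal and nonsingular at every instant. In a time-invariant loop, this requirement makes every channel invertible. In a periodic loop it does not, since a channel may accept commands at some instants only and still drive its output at all of them. Each channel therefore has a *rate* between 0 and 1, and the criteria for regular feedback decide only whether all rates can equal 1. We ask which rates are attainable in general.

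Slowing the commands is a familiar device in multirate decoupling [8] and in the inversion of nonminimum-phase systems [9]. Those designs prescribe the output at selected instants or in selected windows. Here the interaction must vanish at every instant and the controller has no memory, so the channels compete for the state space of the plant. To our knowledge, the resulting trade-off has not been determined before.

The first contribution is an exact description of the attainable rates of stable left-invertible periodic systems (Theorem 1). The second is a closed form for the cost of each classical obstacle in square time-invariant systems. Theorem 2 covers minimum-phase systems. Theorem 3 covers systems with a nonsingular decoupling matrix and nonresonant zeros, and hence almost all strictly proper square systems.

Two further results follow from the same method. Every stable, strictly proper, right-invertible time-invariant system can be decoupled in the sense of [7] once the period is free (Theorem 4). On the other hand, optimizing the total rate of square periodic systems without stable zeros is PSPACE-complete (Theorem 5).

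The proofs adapt the independent controllability subspaces of [2] and the shortest generators of Forney and Trott [10]. They also use theorems of Rado [11] and Edmonds [12]. We do not determine the rate region of systems with more inputs than outputs.

## II. Periodic Systems

Consider the system

$$x(t+1)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t)+D(t)u(t)\tag{1}$$

with $t\in\mathbb Z$, $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$, and coefficients of period $T$. All other periods in this paper are multiples of $T$. The system is *stable* if all its free motions tend to zero.

Let $\zeta$ be the forward shift. The response from rest is $y(t)=\sum_{k\ge0}M_k(t)u(t-k)$, and $P(\zeta,t):=\sum_k M_k(t)\zeta^{-k}$ is the *periodic transfer operator*. For any period $L$, interleaving $L$ shifted copies of (1) gives a time-invariant system, the *cyclic representation* [13], [7]. We write $\bar W(z)$ for its $pL\times mL$ transfer function and $\bar S(z)$ for its input-to-state transfer function.

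The system is *left invertible* if $\bar W(z)$ has full column rank. Equivalently, a trajectory that starts from the zero state and has zero output thereafter has zero input. This class includes all square invertible systems. In such a system, each state has at most one motion with zero output, and these motions form the *zero dynamics*.

A periodic sequence of subspaces $N(t)\subset\mathbb R^n$ is a *cancellable family* if, for some gain $K(t)$ of the same period,

$$(A+BK)(t)N(t)\subset N(t+1),\qquad (C+DK)(t)N(t)=0,\tag{2}$$

and all motions of $A+BK$ that start in $N$ tend to zero. For a left-invertible system, the largest such family consists of the states whose zero-output motion exists and tends to zero. We denote it by $V(t)$. The system has *no stable zeros* if $V=0$. It is *minimum phase* if every zero-output motion tends to zero.

We call the stable zeros *separated* if the zero dynamics maps $V(t)$ onto $V(t+1)$ for all $t$, and no two eigenvalues of its monodromy on $V(0)$, counted with multiplicity, have a root of unity as their ratio. There are then at most $2^n$ cancellable families. Indeed, the dimension of $N(t)$ is nondecreasing and periodic, so $N(t+1)$ is the image of $N(t)$. The subspace $N(0)$ is invariant under a power of the monodromy, and all these powers have simple spectra and the same eigenvectors.

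## III. Pulses and Schedules

Let (1) be left invertible, and fix a cancellable family $N$.

A *type* is a triple $\alpha=(i,s,e)$, where $1\le i\le p$ is a channel and $s\le e$ are integers. A *pulse* of this type is a solution of (1) for $s\le t\le e$ such that

$$x(s)=0,\qquad x(e+1)\in N(e+1),\qquad y_j(t)=0\quad(j\ne i).$$

We extend it by zero before $s$ and by the zero dynamics after $e$. Its output thus vanishes outside $[s,e]$. The pulses of a given type form a finite-dimensional vector space.

The type and its pulses are *alive* at $t$ if $s<t\le e$. In that case, $X(t;\alpha)$ denotes the subspace of states that these pulses take at time $t$.

A *schedule* for $N$ is a set of types that is invariant under the time shift by some multiple $L$ of the period of $N$ and has the following properties.

(S1) It contains at most one type with given $i$ and $s$.

(S2) Each of its types with $s=e$ has a nonzero pulse.

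(S3) For every $t$ and every set $J$ of its types alive at $t$,

$$\dim\Big(N(t)+\sum_{\alpha\in J}X(t;\alpha)\Big)\ge \dim N(t)+|J|.\tag{3}$$

The *density* of a schedule is the vector whose $i$th entry is the fraction of instants at which a type of channel $i$ starts.

Rado's theorem [11] states that finitely many subspaces have linearly independent representatives if and only if the sum of any $k$ of them has dimension at least $k$. Thus (S3) says that, at each instant taken separately, the types alive have pulses whose states are independent modulo $N(t)$. In particular, at most $n$ types are alive at once.

## IV. Problem Formulation

We apply the control law

$$u(t)=F(t)x(t)+G(t)v(t),\qquad v(t)\in\mathbb R^p,\tag{4}$$

whose period $L$ is any multiple of $T$. As in [7], no rank condition is imposed on $G(t)$, and the plant is taken to be stable. A stabilizable plant can be stabilized first without changing the set of available closed loops.

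The law (4) is *noninteracting* if the closed loop is stable and its transfer operator is diagonal for all $t$. The channel from $v_i$ to $y_i$ then has an $L\times L$ cyclic transfer function. The rank of this matrix divided by $L$ is the *rate* $\rho_i$ of the channel. The channel is invertible exactly when $\rho_i=1$.

*The Rate Problem*: Given a stable system (1), determine the vectors $\rho=(\rho_1,\dots,\rho_p)$ produced by noninteracting laws (4). □

These vectors are called *attainable*, and their closure is the *rate region*. We write $\rho(S):=\sum_{i\in S}\rho_i$ for $S\subset\{1,\dots,p\}$ and call $\rho_1+\dots+\rho_p$ the *total rate*. Let $G_i(t)$ denote column $i$ of $G(t)$.

*Lemma 1*: Let (1) be left invertible and (4) noninteracting. Then $\rho_i$ is the fraction of instants at which $G_i(t)\neq0$. The nonzero columns of each $G(t)$ are linearly independent.

*Proof*: The closed loop has the cyclic transfer function $\bar W(I-\bar F\bar S)^{-1}\bar G$, where $\bar F$ and $\bar G$ are block diagonal with blocks $F(t)$ and $G(t)$. The factor in front of $\bar G$ has full column rank. Hence the columns belonging to $v_i$ have the same rank as the corresponding columns of $\bar G$, which is the number of nonzero $G_i(t)$ in a period.

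Different channels occupy different rows, so their ranks add up to $\operatorname{rank}\bar G$. The rank of $\bar G$ therefore equals the number of its nonzero columns. □

## V. Left-Invertible Systems

All our control laws come from the following construction.

*Lemma 2*: Let (1) be stable and left invertible, and let $N$ be a cancellable family whose period divides $L$. Take a set of pulses that is invariant under the shift by $L$, with at most one pulse for each pair $(i,s)$, and with $u(s)\ne0$ in each pulse. Suppose that, for every $t$, the states of the pulses alive at $t$ are independent modulo $N(t)$.

Then there is a noninteracting law of period $L$ whose response to a unit impulse in $v_i$ at time $s$ is the given pulse for $(i,s)$, or zero if there is none.

*Proof*: Let $\Phi$ be the transition matrix of (1), and put $\|x\|_t^2:=\sum_{k\ge t}|\Phi(k,t)x|^2$. These Euclidean norms are periodic, and $\|A(t)x\|_{t+1}\le\gamma\|x\|_t$ for some $\gamma<1$.

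Let $E(t)$ be the span of $N(t)$ and the states of the pulses alive at $t$. Define $F(t)$ to agree with $K(t)$ on $N(t)$, to send the state $x(t)$ of each pulse alive to its input $u(t)$, and to vanish on the orthogonal complement of $E(t)$ for $\|\cdot\|_t$. Independence makes this definition consistent. Let $G_i(s)$ be the first input value of the pulse for $(i,s)$, or zero if there is none. The impulse responses are then the given pulses, so the transfer operator is diagonal.

The family $E$ is invariant in the closed loop. A free motion in $E$ enters $N$ in finite time and then decays. Since $F$ vanishes on the orthogonal complement of $E$, the distance of any free motion from $E$ shrinks by at least the factor $\gamma$ at each step. The monodromy matrix is therefore block triangular with stable diagonal blocks. □

*Theorem 1*: Let (1) be stable and left invertible.

(a) A vector is attainable if and only if it is the density of a schedule for some cancellable family.

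(b) For each cancellable family $N$, the closure $\Pi_N$ of the set of densities is a convex polytope with rational vertices. Its vertices are densities. So is every rational $\rho$ with $0\le\rho\le(1-\varepsilon)\rho'$ for some $\rho'\in\Pi_N$ and $\varepsilon>0$.

(c) If the stable zeros are separated, the rate region is the union of at most $2^n$ polytopes $\Pi_N$. If there are no stable zeros, it is the single polytope $\Pi_0$.

*Proof*: To show necessity in (a), take a noninteracting law of period $L$. Let $N(t)$ be the set of states whose free closed-loop motion from time $t$ has zero output. This family is cancellable with $K=F$.

Fix $(i,s)$ with $G_i(s)\neq0$. Consider the closed-loop motions driven by $v_i$ alone with $x(s)=0$ and $v_i(s)=1$. At least one of them returns to zero. Indeed, the subspaces reachable by $v_i$ in $kL$ steps, at instants congruent to $s+1$, are stationary for $k\ge n$. The state left at time $s+1+nL$ by an impulse at $s$ can thus be cancelled by later values of $v_i$.

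Choose such a motion with $x(e+1)\in N(e+1)$ and with $e=e(i,s)\ge s$ as small as possible, and make the choices periodically. This is a pulse of type $(i,s,e)$ with first input $G_i(s)\ne0$. Denote its state by $x_{i,s}$. The chosen types satisfy (S1) and (S2), and by Lemma 1 their density is $\rho$.

To verify (S3), suppose that $\sum c_{i,s}x_{i,s}(t)\in N(t)$, where the sum is over the types alive at $t$. Put $x_i:=\sum_s c_{i,s}x_{i,s}(t)$. This state is reached from rest by $v_i$ alone, so its free motion affects only $y_i$. The outputs of these $p$ free motions add up to zero. Hence each output is zero, and $x_i\in N(t)$ for every $i$.

If some $c_{i,s}$ is nonzero, take the least such $s$ for that $i$. The motion $\sum_{s'}c_{i,s'}x_{i,s'}/c_{i,s}$ starts from $x(s)=0$ with $v_i(s)=1$, and it lies in $N$ at a time $t$ with $s<t\le e(i,s)$. This contradicts the minimality of $e(i,s)$.

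To show sufficiency, take a schedule and enlarge its period $L$ until $L>e-s$ for all its types. Choose a pulse for each type with $0\le s<L$, and use translates for the other types. These choices form a finite-dimensional vector space.

No two types alive at the same instant are translates by a multiple of $L$. By Rado's theorem, for each $t$ some choice makes the states alive at $t$ independent modulo $N(t)$. The choices that fail at $t$ thus form a proper algebraic subset. By (S2), so do the choices in which a pulse with $s=e$ vanishes. By periodicity there are finitely many of these subsets, so some choice avoids them all. A chosen pulse with $s<e$ has $u(s)\ne0$ because $x(s+1)\ne0$. Lemmas 2 and 1 now give a law whose rate vector is the density.

For (b), let $T_N$ be the period of $N$. The subspace $X(t;(i,s,e))$ is the intersection of two subspaces: the states reached at $t$ from $x(s)=0$, and the states that can be steered from time $t$ into $N(e+1)$, in both cases with $y_j=0$ for $j\ne i$. They increase with the horizons $t-s$ and $e+1-t$, respectively. Along horizons that are multiples of $T_N$, each is generated by iterating one order-preserving map of subspaces. Each is therefore constant for horizons of at least $nT_N$. Put $M:=nT_N+2$.

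Define a finite directed graph as follows. A vertex is a residue $t$ modulo $T_N$ together with a list of at most $n$ entries $(i,a,b)$, where $1\le a,b\le M$. We require the types $(i,t-a,t+b-1)$, counted with repetitions, to satisfy (S3) at $t$. An edge leads from residue $t$ to residue $t+1$, carries a label $I\subset\{1,\dots,p\}$, and changes the list in this way:

- Entries with $b=1$ are deleted.
- Every other entry $(i,a,b)$ becomes $(i,\min(a+1,M),b')$, where $\min(b'+1,M)=b$.
- For each $i\in I$, either one entry $(i,1,b')$ is appended, or none is appended and the type $(i,t,t)$ is required to have a nonzero pulse.

A schedule gives a closed walk: list the types alive in the order of $(s,i)$, truncate their horizons at $M$, and label each edge with the channels that start a type.

Conversely, repeat a closed walk indefinitely and follow its entries. An entry with a beginning and no end, or an end and no beginning, would have arbitrarily many translates present at once. This is impossible. Discard the entries with neither a beginning nor an end. The other entries, together with the types $(i,t,t)$ indicated by the edges, form a schedule.

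The densities are therefore exactly the mean indicator vectors of the labels along closed walks. Decomposing a walk into simple cycles shows that every density is a convex combination of the finitely many densities of simple cycles.

Every such combination is also a limit of densities. To approach it, divide a long period into windows of suitable lengths, and retain in each window those types of one schedule that lie entirely inside it. Only a bounded number of types is lost per window. This proves the claims about $\Pi_N$ and its vertices. Finally, a periodic subset of a schedule is a schedule. Every rational vector between zero and a density is thus a density, which gives the last claim of (b).

Part (c) follows from (a), (b), and the count of cancellable families in Section II. □

## VI. Time-Invariant Systems

Now let $T=1$, with transfer function $W(z)$. The feedback remains periodic.

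We use the following theorem of Edmonds [12]. Let $g$ be a nondecreasing submodular set function with $g(\emptyset)=0$. Every point of the *polymatroid* $\{\mu\ge0:\mu(S)\le g(S)\text{ for all }S\}$ is dominated by a convex combination of *greedy vectors*. These have the entries $g(\{1,\dots,i\})-g(\{1,\dots,i-1\})$ after some renumbering of the indices. If $g$ is the rank function of a matroid, the polymatroid is the convex hull of the indicator vectors of the independent sets.

Suppose that $W$ is square and nonsingular. Let $w_i(z)$ be column $i$ of $W^{-1}(z)$, and expand it at infinity as $w_i(z)=\Gamma_iz^{\varphi_i}+\cdots$ with $\Gamma_i\ne0$. Since $W$ is proper, $\varphi_i\ge0$. Let $\Gamma_S$ be the matrix with columns $\Gamma_i$, $i\in S$.

*Theorem 2*: For a stable, square, invertible time-invariant system, every attainable vector satisfies

$$\rho\ge0,\qquad \rho(S)\le\operatorname{rank}\Gamma_S\quad\text{for all }S.\tag{5}$$

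If the system is minimum phase, every rational solution of (5) is attainable.

*Proof*: A nonzero column $G_i(t)$ of a noninteracting law is the first input value of a trajectory with $u(z)=w_i(z)y_i(z)$. It is therefore a nonzero multiple of $\Gamma_i$. By Lemma 1, at most $\operatorname{rank}\Gamma_S$ of the columns $G_i(t)$ with $i\in S$ are nonzero. Averaging over $t$ gives (5).

Conversely, a rational solution of (5) is the mean indicator vector of a periodic sequence of sets $I(s)$, each indexing independent vectors $\Gamma_i$. Take $N=V$. For $i\in I(s)$, the input $z^{-s-\varphi_i}w_i(z)$ starts at time $s$ with the value $\Gamma_i$, and its output is a unit impulse in $y_i$ at time $s+\varphi_i$. As the system is minimum phase, this is a pulse of type $(i,s,s+\varphi_i)$.

A combination of the pulses alive at $t$ has zero output before $t$. If its state at $t$ lies in $V$, it can be continued with zero output forever. By invertibility, its input before $t$ is then zero. But at the earliest start of a pulse with a nonzero coefficient, this input is a nontrivial combination of independent vectors $\Gamma_i$. Hence all coefficients vanish, and Lemma 2 applies. □

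We turn to unstable zeros. Let $r_i\ge0$ be the relative degree of row $i$ of $W$. Suppose that the *decoupling matrix* $\lim_{z\to\infty}\operatorname{diag}(z^{r_i})W(z)$ is nonsingular. The values $y_i(t+r_i)$ can then serve as free inputs. The state can be taken to consist of the *output chains* $y_i(t),\dots,y_i(t+r_i-1)$ and a vector $\eta(t)$ that obeys

$$\eta(t+1)=Z\eta(t)+\sum_i b_iy_i(t).\tag{6}$$

To obtain this standard form, complete the chains to a coordinate system. Then remove each term $b\,y_i(t+k)$ with $k\ge1$ from the equation for $\eta$, highest $k$ first, by replacing $\eta(t)$ with $\eta(t)-b\,y_i(t+k-1)$.

The eigenvalues of $Z$ are the invariant zeros. We call them *nonresonant* if $Z$ is nonsingular and, for every real divisor $q$ of $\det(zI-Z)$ of degree $k\ge1$, each nonzero real solution of $q(\zeta)\xi=0$ vanishes at fewer than $k$ integers. Positive real zeros of any multiplicities are nonresonant, by the classical bound on the real zeros of exponential polynomials [14, Part V]. Nonresonance is also generic, as shown in the proof of Corollary 1.

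Let $N$ be a $Z$-invariant subspace on which $Z$ is stable. In the quotient of the $\eta$-space by $N$, let $H_i$ be the cyclic subspace generated by $b_i$. Put

$$d_N(S):=\dim\sum_{i\in S}H_i,\qquad n_i:=r_i+\dim H_i.$$

*Theorem 3*: Consider a stable square time-invariant system with a nonsingular decoupling matrix and nonresonant zeros. Its rate region is the union, over the stable $Z$-invariant subspaces $N$, of the polytopes

$$\Pi_N=\Big\{\rho\in[0,1]^p:\ \sum_{i\in S}n_i\rho_i\le\sum_{i\in S}r_i+d_N(S)\ \text{ for all }S\Big\}.\tag{7}$$

Only finitely many of these polytopes are distinct.

*Proof*: A cancellable family of period $L$ lies in the $\eta$-space. Since $Z$ is nonsingular, it satisfies $N(t+1)=ZN(t)$ and $Z^LN(0)=N(0)$. Distinct zeros $\lambda,\lambda'$ have distinct $L$th powers, for otherwise the real or imaginary part of $\lambda^t-\lambda'^t$ would violate nonresonance. Thus $z\mapsto z^L$ is injective and has nonzero derivative on the spectrum, and $Z$ is a polynomial in $Z^L$.

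The cancellable families are therefore exactly the constant subspaces in the statement. The integers in (7) are bounded, so finitely many sets (7) occur. By Theorem 1, it remains to prove (7) for a fixed $N$. From now on $\eta$ is taken modulo $N$. Let $f_i$ be the monic polynomial of least degree with $f_i(Z)b_i=0$, so that $n_i=r_i+\deg f_i$.

To show necessity, take a type $(i,s,e)$ of a schedule. By (S2) or (S3), it has a nonzero pulse. The output $y_i$ of this pulse is nonzero and is supported in $[s+r_i,e]$. Moreover,

$$0=\eta(e+1)=\sum_t y_i(t)Z^{e-t}b_i.$$

Hence $f_i$ divides a nonzero polynomial of degree at most $e-s-r_i$, which gives $e-s\ge n_i$. On average, at least $n_i\rho_i$ types of channel $i$ are thus alive.

Modulo $N$, the states of channel $i$ lie in the sum of its output chain and $H_i$. By (S3), at most

$$g(S):=\sum_{i\in S}r_i+d_N(S)$$

types of the channels in $S$ are alive at any instant. This proves the inequalities in (7).

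To show sufficiency, note first that a channel with $n_i=0$ can use all the types $(i,s,s)$. These are never alive, so the channel has rate 1 at no cost to the others. For the other channels, (7) says that $(n_i\rho_i)$ belongs to the polymatroid of $g$. The closure of the densities is convex and closed under decreasing the entries, so it suffices to attain each greedy vector.

Renumber the channels accordingly, and put $H_{<i}:=H_1+\dots+H_{i-1}$. Let $h_i$ be the monic polynomial of least degree with $h_i(Z)b_i\in H_{<i}$, and write $f_i=h_iq_i$. The greedy vector has the entries $a_i=r_i+\deg h_i$, and $\deg q_i=n_i-a_i$.

Let $\delta_e$ be the unit impulse at time $e$. The trajectory with $y_i=f_i(\zeta)\delta_e$ and all other outputs zero is a pulse of type $(i,e-n_i,e)$ with a nonzero first input. We use these pulses for

$$e\equiv0,1,\dots,a_i-1\pmod{n_i}.$$

Their density is $a_i/n_i$. Those alive at $t$ are the $a_i$ pulses with $t\le e<t+n_i$.

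Suppose that a nontrivial combination of the pulses alive at $t$ has zero state modulo $N$. Let $i$ be the largest channel that occurs in it, and drop this index from $r_i,a_i,h_i,q_i$. The output of this channel is $y_i=f_i(\zeta)\xi$, where $\xi\ne0$ is supported on $a$ of the instants $t,\dots,t+n_i-1$. Its output chain vanishes at $t$, and its contribution to $\eta(t)$ lies in $H_{<i}$.

Put $\psi:=q(\zeta)\xi$, so that $y_i=h(\zeta)\psi$, and write $h(z)=\sum_{j=0}^{c}\beta_jz^j$ with $\beta_c=1$. Collecting the coefficient of each value of $\psi$ gives, modulo $H_{<i}$,

$$\sum_{\tau<t}y_i(\tau)Z^{t-1-\tau}b_i\equiv\sum_{l=0}^{c-1}\psi(t+l)\sum_{j>l}\beta_jZ^{j-l-1}b_i.\tag{8}$$

The values $\psi(\tau)$ with $\tau<t$ drop out because their coefficients are $Z^{t-1-\tau}h(Z)b_i$. The inner sums involve monic polynomials of degrees $c-1,\dots,0$, so they are independent modulo $H_{<i}$. Hence $\psi(t)=\dots=\psi(t+c-1)=0$. Since $h$ is monic and $y_i(t)=\dots=y_i(t+r-1)=0$, the next $r$ values of $\psi$ vanish as well.

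Thus $q(\zeta)\xi$ vanishes at $t,\dots,t+a-1$. If $q=1$, this gives $\xi=0$. Otherwise, on $t,\dots,t+n_i-1$ the sequence $\xi$ agrees with a solution of the recurrence defined by $q$. This solution has at least $n_i-a=\deg q$ zeros, and $q$ divides the zero polynomial of the system. Nonresonance gives $\xi=0$ again.

This contradiction proves independence. Lemma 2 yields the rates $a_i/n_i$, with period equal to the least common multiple of the nonzero $n_i$. □

In this construction, the pulses of channel $i$ alive at $t$ project to $a_i$ independent vectors in the sum of its output chain and $(H_{<i}+H_i)/H_{<i}$. That space has dimension $a_i$. If $r_i\ge1$, one of these pulses therefore has $y_i(t)\ne0$. For strictly proper systems, the resulting transfer operator is thus nonsingular for all $t$.

*Corollary 1*: Let $n\ge p=m$ and $D=0$. For Lebesgue-almost every stable triple $(A,B,C)$, the rate region is given by

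$$\rho\ge0,\qquad\rho(S)\le1+\frac{|S|-1}{d+1}\quad\text{for all }S\ne\emptyset,\tag{9}$$

where $d$ is the number of zeros in $|z|\ge1$. The largest total rate is $(p+d)/(d+1)$, and it is attained with period $d+1$.

*Proof*: For almost all $B$ and $C$, the matrix $CB$ is nonsingular, so all $r_i=1$. In coordinates adapted to $\operatorname{im}B\oplus\ker C$, the matrices $Z$ and $[b_1\ \cdots\ b_p]$ are two separate blocks of $A$. For almost every $A$, the zeros are therefore simple and nonzero, and each $b_i$ is cyclic for $Z$.

Fix integers $t_1<\dots<t_k$ with $k\le n-p$. Form the product of the squared determinants $\det(\lambda_a^{t_b-t_1})_{a,b}^2$ over all choices of $k$ zeros. This product is a symmetric polynomial in the zeros, hence a polynomial in the entries of $Z$. It is nonzero when the zeros are distinct and positive. There are countably many such polynomials, so almost every system has nonresonant zeros.

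If $N$ has codimension $d'$ in the $\eta$-space, cyclicity gives $d_N(S)=d'$ for all nonempty $S$. Then (7) is (9) with $d'$ in place of $d$. These sets shrink as $d'$ grows, and the least possible $d'$ is $d$. A greedy vector gives $\rho=(1,\frac1{d+1},\dots,\frac1{d+1})$ with period $d+1$. □

Constant feedback has rates 0 or 1. When $d\ge1$, (9) allows it only one working channel. For $p\ge2$, the optimal periodic law thus exceeds every average of constant laws.

If the rates do not matter, both classical obstacles disappear, with no hypothesis on the zeros.

*Theorem 4*: Consider a stable time-invariant system with $D=0$ and any number of inputs. There is a law (4), of some period, that gives a stable closed loop whose transfer operator is diagonal and nonsingular for all $t$ if and only if $\operatorname{rank}W(z)=p$.

*Proof*: Such a law produces, for each $i$, a trajectory from rest whose only nonzero output is $y_i$. Hence $W$ has rank $p$.

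Conversely, retain $p$ inputs for which $W$ is nonsingular and set the others to zero. Take $N=V$. Since $D=0$, we have $CV=0$ and $\varphi_i\ge1$. Choose a polynomial $f_i$ with $f_i(0)\ne0$ that clears the nonzero finite poles of $w_i(z)$ and $(zI-A)^{-1}Bw_i(z)$. Choose $L\ge\sum_i\varphi_i$ with $L>2\deg f_i$ for all $i$.

Multiply $f_i$ by a polynomial of degree $L-1-\deg f_i$. Each of the $L$ coefficients of the product is a nonzero linear form in the coefficients of the multiplier, so all of them can be made nonzero. We obtain a trajectory of finite support whose output $y_i$ is nonzero at exactly $L$ consecutive instants, while the other outputs vanish.

Shift this trajectory so that the first of these instants is $\tau_i:=\varphi_1+\dots+\varphi_i$, and put $\tau_0:=0$. It is then a pulse of type $(i,\tau_{i-1},\tau_i+L-1)$ with a nonzero first input. Use all its translates by multiples of $L$.

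The pulse is alive with zero output only for $\tau_{i-1}<t<\tau_i$, and these intervals are disjoint modulo $L$. At any instant, the pulses alive therefore comprise one per channel, with $Cx(t)$ a nonzero multiple of the corresponding unit vector, and at most one more, with $Cx(t)=0$.

The state of this additional pulse is not in $V$. Otherwise a nonzero input applied from rest could be continued so as to give zero output forever. Since $CV=0$, all the states alive are independent modulo $V$, and Lemma 2 applies. Each $y_i(t)$ is nonzero in some impulse response, so no diagonal entry of the transfer operator vanishes. □

## VII. Complexity

The graph in Theorem 1 is exponentially large. For periodic plants, an efficient general substitute is unlikely.

*Theorem 5*: The following problem is PSPACE-complete. Given a rational number $\theta$ and a stable, square, invertible periodic system without stable zeros, specified by its rational coefficients over one period, decide whether some attainable vector has total rate at least $\theta$.

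*Proof*: Only $N=0$ is cancellable, and the largest total rate is attained on a simple cycle of the graph. Vertices have polynomial size, and vertices and edges can be tested by rank computations in polynomial space. A cycle can be guessed edge by edge, with binary counters for its length and its labels. By Savitch's theorem, the problem is in PSPACE.

For hardness, we use periodic satisfiability, which is PSPACE-complete [15]. An instance is a conjunction of $\mu$ nonempty clauses in two vectors $Y,Y'$ of $\nu$ Boolean variables each. The question is whether there is a sequence $(Y_k)_{k\in\mathbb Z}$ such that every pair $(Y_{k-1},Y_k)$ satisfies the formula. If such a sequence exists, then a periodic one exists. We pass through a problem of selecting intervals under a matroid constraint, related to the multistage problems of [16].

Put $R:=2(\nu+\mu)$ and $T:=2R$. *Round* $k$ consists of the instants $kR<t\le(k+1)R$. The state coordinates are indexed by the pairs $(\ell,\pi)$, where $\ell$ is one of the $2\nu$ literals and $\pi$ is a residue modulo 2. Each channel $i$ has a nonzero vector $a_i$ and a $T$-periodic set of instants, called its *ports*.

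The *literal channel* $(\ell,\pi)$ has the corresponding unit vector. Its ports are the instants $kR$ with $k\equiv\pi$.

For each $\pi$ there are also $\nu+\mu$ *tests*, each of which is a set of coordinates. The test of a variable consists of its two literals with parity $\pi$. The test of a clause consists of $(\neg\ell,\pi-1)$ for each of its literals $\ell$ in $Y$, and of $(\neg\ell,\pi)$ for each of its literals $\ell$ in $Y'$.

The $j$th test of parity $\pi$ has two channels. Both use the sum of the unit vectors in the test. With $\tau=kR+2j-1$ and $k\equiv\pi$, one channel has the ports $\tau-1,\tau$, and the other has the ports $\tau,\tau+1$. We call $\tau$ and $\tau+1$ the *marked instants* of the test.

The plant is

$$x(t+1)=2x(t)+\sum_{i:\ t\text{ is a port of }i}a_iy_i(t).\tag{10}$$

Here $y_i(t)=u_i(t)-2x_{\ell,\pi}(t)$ if $i$ is the literal channel $(\ell,\pi)$ and $t$ is one of its ports, and $y_i(t)=u_i(t)$ otherwise. In a free motion, every coordinate is reset to zero once per period, so the plant is stable. We have $D(t)=I$, and the zero dynamics is $x(t+1)=2x(t)$. The plant is therefore of the required kind, and it has polynomial size.

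The state of a pulse of channel $i$ is always a multiple of $a_i$. If $s$ is not a port of $i$, the type $(i,s,s)$ is available at no cost. If $s$ is a port, a type starting at $s$ must last at least until the next port $s'$. It can be shortened to $(i,s,s')$, whose subspace is $\mathbb Ra_i$ throughout the *segment* $(s,s']$.

Maximizing the total rate thus amounts to selecting a periodic set of as many segments as possible, so that the selected segments containing any one instant have independent vectors. There are $6\nu+4\mu$ ports per round. If $\sigma$ segments per round are selected on average, the total rate is $p-(6\nu+4\mu-\sigma)/R$.

Charge a literal segment starting at $kR$ to round $k$. This segment covers rounds $k$ and $k+1$. Each segment of a test channel contains exactly one marked instant of its test, and we charge it to the round of that instant.

The two channels of a test have the same vector, so the test contributes at most 2 to a round. It contributes nothing if all its literal channels have selected segments covering that round. A variable and its test therefore contribute at most 3, with equality only if exactly one of its literals is selected. A clause contributes at most 2. Hence $\sigma\le3\nu+2\mu$.

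If equality holds, it holds in every round. The literals selected at time $kR$ then define an assignment $Y_k$, and the clause tests show that every pair $(Y_{k-1},Y_k)$ satisfies the formula.

Conversely, given a periodic satisfying sequence, select the segments of its true literals and all test segments of length one. Each instant lies in exactly one selected test segment, whose vector has a coordinate not used by the selected literals. The vectors are independent, and $\sigma=3\nu+2\mu$. Taking $\theta=p-(3\nu+2\mu)/R$ completes the reduction. □

## VIII. Examples

*Example 1*: Let $D=0$ and

$$A=\begin{bmatrix}0&0&0\\0&0&0\\0&1&0\end{bmatrix},\quad B=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\quad C=\begin{bmatrix}1&0&0\\1&1&-2\end{bmatrix}.$$

Here $r_1=r_2=1$, and $\eta=x_3$ obeys $\eta(t+1)=2\eta(t)-y_1(t)+y_2(t)$. By Theorem 3, the rate region is the part of the unit square where $\rho_1+\rho_2\le3/2$. The law of period 2 with

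$$F(0)=0,\quad F(1)=\begin{bmatrix}-2&0&0\\0&0&0\end{bmatrix},\quad G(0)=\begin{bmatrix}1&0\\-1&1\end{bmatrix},\quad G(1)=\begin{bmatrix}0&0\\0&1\end{bmatrix}$$

attains $(1/2,1)$. The closed loop has zero monodromy matrix, and its transfer operator is

$$P(\zeta,0)=\begin{bmatrix}-2\zeta^{-2}&0\\0&\zeta^{-1}-2\zeta^{-2}\end{bmatrix},\qquad P(\zeta,1)=\begin{bmatrix}\zeta^{-1}&0\\0&\zeta^{-1}-2\zeta^{-2}\end{bmatrix}.$$

With the plant regarded as 2-periodic, this law solves the Decoupling Problem as worded in [7]. No regular law of any period does, since it would have the rates $(1,1)$. The necessity part of [7, Theorem 1], whose proof takes the compensator to be unimodular, should therefore be read as a statement about decoupling at full rate. □

*Example 2*: Take a stabilized realization of (6) with $p=3$, all $r_i=1$, and

$$Z=\begin{bmatrix}2&0\\0&1/2\end{bmatrix},\qquad [b_1\ b_2\ b_3]=\begin{bmatrix}1&1&0\\1&0&1\end{bmatrix}.$$

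There are two cancellable families. Cancelling the stable zero gives the part of the unit cube where $\rho_1+\rho_2\le3/2$. Keeping it gives the part where

$$3\rho_1+2\rho_2\le4,\qquad3\rho_1+2\rho_3\le4,\qquad3\rho_1+2\rho_2+2\rho_3\le5.$$

The first polytope contains $(1/2,1,1)$ and the second contains $(2/3,1,1/2)$. Their midpoint lies in neither, so the rate region is not convex. The stable zero acts as memory for channel 1: leaving it uncancelled raises the largest value of $\rho_1+\rho_2$ from $3/2$ to $5/3$. □

*Example 3*: Take a stabilized realization of (6) with $p=2$, $r_1=r_2=1$, $Z=\operatorname{diag}(2,-2)$, and $b_1=b_2=[1\ \ 1]^{\mathsf T}$. Only $N=0$ is cancellable. The necessity argument of Theorem 3 still gives $3\rho_1+3\rho_2\le4$, and this bound has the vertex $(1,1/3)$.

In a schedule of that density, every type would have $e-s=3$. Three types of channel 1 would be alive at all times, filling the space of the coordinates $(y_1,\eta)$. A pulse of channel 2 would have an output proportional to $(1,0,-4)$. At its middle instant, its state would lie in that same space, contrary to (S3).

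Thus $(1,1/3)$ is not attainable. It is not in $\Pi_0$ either, since it would be a vertex of $\Pi_0$ and hence attainable. Nonresonance therefore cannot be omitted from Theorem 3. □
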